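# A SHORT PROOF OF THE REPRESENTATION THEOREM FOR STEM AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haraguchi and Iimori showed that, for every $k\ge 1$, their expansion procedure $E$ recovers a stem automaton $x$ from a finite set $G_k(x)$ of accepted strings. We give a short proof which classifies these strings by where they first leave the stem. When $E$ has several targets for an arc, we take the one nearest the root. We show that this convention is needed for $k=1$, and that no choice arises for $k\ge 2$.

## 1. Representation systems

A finite set of strings accepted by an automaton is called a *text* of it. A well-chosen text can serve as a code for the automaton, as in the diagram

$$L \underset{g}{\overset{f}{\rightleftarrows}} D^{+},$$

where $L$ is a class of automata and $D^+$ consists of the finite sets of strings.

DEFINITION 1 ([3]). The triple $(L,f,g)$ is a *representation system* if $f$ and $g$ are total recursive and, for every $x\in L$, the set $f(x)$ is a text of $x$ with $g(f(x))=x$.

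Haraguchi and Iimori [3] proved that the class of all finite automata admits no such system. Their main theorem [3, Theorem 3] gives the systems $(\mathbf{STEM},G_k,E)$, $k\ge1$, for stem automata. The decoder $E$ tests inclusions between derivatives of a text, a technique they attribute to Huzino [4]. Inclusions between derivatives were later used for learning by Denis, Lemay and Terlutte [2].

The proof in [3] is the only earlier one known to us. It first computes the derivative of the text at every state, by induction on subautomata, as an expression involving all the loops that pass over that state. It then treats self arcs, other return arcs and stem arcs in turn. We avoid this computation. The text splits into the stem string and one block for each return arc, and the inclusion needed for an arc is read off from its own block. A single formula then gives the target of every arc.

Section 2 defines $G_k$ and $E$. Section 3 proves the theorem, using no outside result.

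Two ingredients are shared with [3]. Our comparison of lengths is used there for stem arcs, and the two cases of our equation (3) are obtained there from the computation just described.

## 2. Stem Automata

We write $\lambda$ for the empty string, and $\partial_wD=\{y : wy\in D\}$ for the derivative of a set $D$ by a string $w$. Fix a finite alphabet $\Sigma$ and a marker $\#\notin\Sigma$. A *letter* is an element of $\Sigma\cup\{\#\}$.

DEFINITION 2. A *stem automaton* $x$ has nodes $0,1,\dots,n$, where $n\ge1$, and two kinds of arcs:

1. the *stem arcs* $i-1\xrightarrow{a_i}i$ for $1\le i\le n$, where $a_1,\dots,a_{n-1}\in\Sigma$ and $a_n=\#$;
2. a set $R$ of *return arcs* $j\xrightarrow{\sigma}i$, where $i\le j<n$ and $\sigma\in\Sigma$. Those with $i=j$ are *self arcs*.

Distinct arcs leaving a node carry distinct letters. The accepted strings are the labels of the paths from $0$ to $n$. The class of stem automata, taken up to renaming of nodes, is **STEM**.

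As in the examples of [3], transitions may be missing. The proof is the same if every node $j<n$ is required to have an arc for every $\sigma\in\Sigma$.

For $i\le j$ put

$$w_{ij}=a_{i+1}\cdots a_j,\qquad u_i=w_{0i},\qquad v_i=w_{in}.$$

Fix $k\ge1$. A return arc $r: j\xrightarrow{\sigma}i$ closes a loop at $i$ with label $c_r=w_{ij}\sigma$. Put $C_r=\{c_r,c_r^2,\dots,c_r^k\}$.

TEXT GENERATOR $G_k$. Start with $D_n=\{\lambda\}$, and for $i=n-1,\dots,0$ put

$$B_i=a_{i+1}D_{i+1}\ \cup\bigcup_{r:\,j\to i,\ j>i}C_r\,w_{ij}D_j,\qquad\quad D_i=B_i\ \cup\bigcup_{r:\,i\to i}C_rB_i .$$

The output is $G_k(x)=D_0$.

EXPANSION PROCEDURE $E$. The input is a finite set $D$. We say that a string $p$ *covers* a string $z$ if $\partial_zD\subseteq\partial_pD$.

R1. Begin at a root $s_\lambda$.

R2. At the node $s_w$, examine the letters $\sigma$ with $\partial_{w\sigma}D\neq\emptyset$.

- R2–1. Whenever some prefix of $w$ (possibly $\lambda$ or $w$) covers $w\sigma$, draw the return arc $s_w\xrightarrow{\sigma}s_p$, where $p$ is the shortest such prefix.
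- R2–2. If exactly one examined letter $\sigma$ is left over, draw a stem arc $s_w\xrightarrow{\sigma}s_{w\sigma}$ to a new node and repeat R2 there. Otherwise stop.

R3. If the last node $s_w$ has $\partial_wD=\{\lambda\}$ and the graph drawn is a stem automaton, output it. Otherwise output a fixed stem automaton.

A new node $s_z$ is created only when $z$ is a prefix of a member of $D$, so $E$ halts. Thus $G_k$ and $E$ are total recursive.

These are the maps of [3], where $B_i$ appears as $\tau D_{q'}+D_q^{ret}$. In agreement with the examples and the proof there, we read the last factor of $D_q^{ret}$ as $D_{q'}$, and the relation in R2–2 as non-inclusion. Rule R2–1 of [3] does not say which covering prefix to take, and the choice cannot be left free.

EXAMPLE. Take the stem $ab\#$ with return arcs $1\xrightarrow{a}1$ and $2\xrightarrow{a}0$. Then $D=G_1(x)=\{ab\#,\ aab\#,\ abaab\#\}$ and $\partial_{aba}D=\{ab\#\}$. Both $\lambda$ and $a$ cover $aba$, but only $\lambda$ gives the correct arc.

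## 3. The Representation Theorem

Fix a stem automaton $x$ and let $D=G_k(x)$. The generator only prefixes loops and pieces of the stem, so each member of $D_i$ labels a path from $i$ to $n$. In particular:

FACT. *$D$ is a text of $x$.*

LEMMA. *Every arc $j\xrightarrow{\sigma}i$ of $x$ satisfies*

$$v_i\in\partial_{u_j\sigma}D\subseteq\partial_{u_i}D .$$

PROOF. Since $a_{i+1}D_{i+1}\subseteq B_i\subseteq D_i$, we have $w_{ij}D_j\subseteq B_i\subseteq D_i$ whenever $i<j$. In particular $v_i\in D_i$ and $u_iD_i\subseteq D$ for all $i$. This settles the stem arcs, for which $u_j\sigma=u_i$.

For a return arc $r:j\to i$, let $T_r$ be the set that follows $C_r$ in the generator: $T_r=w_{ij}D_j$ if $j>i$, and $T_r=B_i$ if $j=i$. Then $v_i\in T_r\subseteq D_i$, and the generator reads

$$D_i=a_{i+1}D_{i+1}\ \cup\bigcup_{r\in R\text{ into }i}C_rT_r. \tag{1}$$

Starting from $D_0$ and substituting repeatedly in the first term only, we get

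$$D=\{u_n\}\ \cup\ \bigcup_{i<n}\ \bigcup_{r\in R\text{ into }i}u_iC_rT_r. \tag{2}$$

Every string in the block $u_iC_rT_r$ of $r:j\xrightarrow{\sigma}i$ begins with $u_ic_r=u_j\sigma$, and $\sigma\ne a_{j+1}$. So it first differs from the stem string $u_n$ at position $j+1$, where it has the letter $\sigma$. Since $j$ and $\sigma$ determine $r$, no other term of (2) contains a string beginning with $u_j\sigma$. Hence

$$\partial_{u_j\sigma}D=\{\lambda,c_r,\dots,c_r^{k-1}\}\,T_r. \tag{3}$$

This set contains $v_i$, and it lies in $T_r\cup C_rT_r\subseteq D_i\subseteq\partial_{u_i}D$. ∎

THEOREM (Haraguchi and Iimori). *With $E$ as in Section 2, $(\mathbf{STEM},G_k,E)$ is a representation system for every $k\ge1$.*

PROOF. It remains to prove $E(D)=x$. Let $j\xrightarrow{\sigma}i$ be any arc. If $h<i$, then $u_hv_i$ has fewer than $n$ letters and cannot be accepted, so $v_i\notin\partial_{u_h}D$. With the Lemma, this shows that $\partial_{u_j\sigma}D\neq\emptyset$ and

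$$i=\min\{h: u_h\text{ covers }u_j\sigma\}. \tag{4}$$

If no arc labelled $\sigma$ leaves $j$, then $\partial_{u_j\sigma}D=\emptyset$ by the Fact.

So at $s_{u_j}$, $j<n$, the procedure examines exactly the labels of the arcs leaving $j$, and tests them against $u_0,\dots,u_j$. By (4), it draws each return arc with its correct target, and only $a_{j+1}$ is left over. It therefore draws the stem arc and moves to $s_{u_{j+1}}$. Starting from $s_{u_0}$, it thus reaches $s_{u_n}$. There $\partial_{u_n}D=\{\lambda\}$, so it stops and outputs $x$. ∎

The following two remarks are not needed for the Theorem.

REMARK 1. The last proof applies to any text with the property stated in the Lemma. One such text is

$$F(x)=\{u_n\}\cup\{u_j\sigma v_i : (j\xrightarrow{\sigma}i)\in R\},$$

since it contains $u_iv_i=u_n$ and has $\partial_{u_j\sigma}F(x)=\{v_i\}$ for each return arc. So $(\mathbf{STEM},F,E)$ is also a representation system, and its texts have only $|R|+1$ strings, each of length at most $2n$. The idea of taking one string for each transition appears in Angluin's characteristic samples for zero-reversible languages [1].

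REMARK 2. *If $k\ge2$ and the input is $G_k(x)$, the covering prefix in R2–1 is unique.* Thus for $k\ge2$ the Theorem holds with any rule of choice.

To see this, note from the generator that the path of a string in $D$ uses each return arc at most $k$ times, and that the targets of its successive return arcs never decrease. Suppose that $r:j\xrightarrow{\sigma}i$ is a return arc and $u_h$ covers $u_j\sigma$ for some $h>i$. By (3), $u_h\{\lambda,c_r\}T_r\subseteq D$.

The string $u_hv_i\in D$ is longer than the stem, so its path has a last return arc $t$, with target $l$, say. This arc is taken after $u_h$ has been read, and is followed by $v_l$. Hence $l>i$, and the path of $u_hw_{il}$ ends with $t$.

- If $l\ge j$, then $w_{il}c_t^kv_l\in w_{il}D_l\subseteq T_r$. So $D$ contains $u_hw_{il}c_t^kv_l$, whose path uses $t$ more than $k$ times.
- If $l<j$, then $D$ contains $u_hc_rv_i=u_hw_{il}w_{lj}\sigma v_i$, whose path returns to $l$ and later to $i<l$.

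Both cases are impossible.
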